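\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\W}{\mathcal{W}}
\newcommand{\hW}{\hat{\mathcal{W}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\hU}{\hat{\mathcal{U}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sz}{\mathcal{S}_{\zeta}}
\newcommand{\tS}{\tilde{\mathcal{S}}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\ldapca}{\mathrm{lda}\circ\mathrm{pca}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of Bayes optimality for classification\\ with spiked covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
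We revisit a classifier of Chen and Tang for $n$ Gaussian observations in dimension $p$ with a spiked covariance matrix. It whitens the data by PCA, thresholds the whitened mean difference, and applies Fisher's rule to the surviving coordinates. Their main theorem states that it selects the correct coordinates and is almost surely Bayes optimal when $\ln p=o(n)$. We give a short proof that uses no eigenvector perturbation theory. The estimated whitening matrix is an $\mathcal{O}(1/p)$-Lipschitz function of the sample covariance matrix, and an elementary inequality then bounds its $\ell_1$ operator norm error using only entrywise concentration. The only results we quote are the inequalities of Weyl and Bernstein. Bayes optimality is obtained under exactly the original assumptions. The selection statement needs a small correction when $n$ is far larger than $p^4$: we prove it on the whole range where it is true, and for all $n$ once a bias is removed from the estimated eigenvalues.
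\end{abstract}

\section{Introduction}
Linear discriminant analysis (LDA) is the classical way to tell two Gaussian populations apart. Let $\mathbf{Z}$ have label $i\in\{1,2\}$ with probability $\pi_i$, and distribution $\mathcal{N}_p(\mu_i,\Sigma)$ given that label. The log posterior odds of class 2 are
\begin{equation}\label{eq:fisher}
D(z)=\beta^{\top}(z-\bar\mu)-\ln\frac{\pi_1}{\pi_2},\qquad
\beta=\Sigma^{-1}(\mu_2-\mu_1),\qquad \bar\mu=\frac{\mu_1+\mu_2}{2}.
\end{equation}
Fisher's rule chooses class 2 when $D(\mathbf{Z})>0$, and its error rate $R_F$ is the Bayes error.

When $p$ is large compared with the sample size $n$, substituting sample moments into \eqref{eq:fisher} can do no better than guessing \citep{BL04,FF08}. The usual remedy is to assume sparsity, either of $\Sigma$ and $\mu_2-\mu_1$ \citep{Shao11} or of $\beta$ \citep{CL11}. \citet{CT} assume instead that $\Sigma$ has a few eigenvalues of order $p$ and that $\zeta=\Sigma^{-1/2}(\mu_2-\mu_1)$ is sparse. Their classifier, $\ldapca$, estimates $\Sigma^{-1/2}$ by principal component analysis (PCA) and thresholds the resulting estimate of $\zeta$. Their main result (Theorem~3 there) says that $\ldapca$ recovers the support of $\zeta$ and that its excess error tends to zero almost surely if $\ln p=o(n)$.

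The original proof goes through the sample eigenvectors. It first bounds their error row by row, using the two-to-infinity perturbation theory of \citet{CTP19}, the Davis--Kahan theorem and the spectral norm concentration of \citet{KL17}. It then splits the error in $\zeta$ into seven terms, whose control requires a Procrustes alignment, a Hadamard product inequality and further concentration arguments.

Our contribution is a proof that needs none of these steps. The estimated whitening matrix equals $f(\hat\Sigma)$, where $\hat\Sigma$ is the sample covariance matrix and the scalar function $f$ changes by $\mathcal{O}(1)$ across a spectral gap of order $p$. Thus $f$ is $\mathcal{O}(1/p)$-Lipschitz, and this cancels the factor $p$ lost in the crudest comparison of the $\ell_1$ and $\ell_\infty$ norms. Section~\ref{sec:method} describes the classifier and Section~\ref{sec:theory} states the theorem, along with one necessary correction. Section~\ref{sec:ext} records some extensions. The entire proof of the main theorem is in Sections~\ref{sec:prelim}--\ref{sec:pfmain}.

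\section{Methodology}\label{sec:method}
\subsection{Notation and settings}
We write $[p]=\{1,\dots,p\}$, and $\|x\|_1$, $\|x\|$, $\|x\|_\infty$ for the $\ell_1$, $\ell_2$, $\ell_\infty$ norms of a vector. For a matrix $A$, $\|A\|$ is the spectral norm, $\|A\|_{\max}$ the largest absolute entry, and $\|A\|_{2\to\infty}$ the largest $\ell_2$ norm of a row. The $\ell_1$ operator norm $\|A\|_1$ is the largest absolute column sum. If $A$ is symmetric and $p\times p$, then
\begin{equation}\label{eq:norms}
\|Ax\|_\infty\le\|A\|_1\|x\|_\infty,\qquad \|A\|\le\|A\|_1\le p\|A\|_{\max},
\end{equation}
and $f(A)$ is obtained by applying $f$ to the eigenvalues of $A$ and keeping the eigenvectors.

The training set consists of $n$ independent labelled copies of $\mathbf{Z}$, where $\pi_1=1-\pi_2\in(0,1)$ is fixed; see Remark~\ref{rem:fixed} for deterministic class sizes. Class $i$ contains $X_{i1},\dots,X_{in_i}$, with mean $\bar X_i$, and
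\[
\hat\Sigma=\frac1n\sum_{i=1}^2\sum_{j=1}^{n_i}(X_{ij}-\bar X_i)(X_{ij}-\bar X_i)^{\top}.
\]
Limits are taken along any sequence of distinct pairs $(n,p)$ with $n,p\to\infty$. The training sets for different pairs may depend on one another arbitrarily. The positive constants $c,C$ do not depend on $n$ or $p$ and may change from line to line.

\subsection{Combining LDA and PCA}
Let $\W=\Sigma^{-1/2}$, $\Delta=\mu_2-\mu_1$, $\zeta=\W\Delta$ and $\Sz=\{j:\zeta_j\ne0\}$, so that $\beta=\W\zeta$.

\begin{ass}[Spiked covariance matrix]\label{a:spike}
For fixed $d\ge1$ and $\sigma>0$,
\[
\Sigma=\sum_{k=1}^d\lambda_k\mathbf{u}_k\mathbf{u}_k^{\top}+\sigma^2\I_p,
\]
where $\lambda_1\ge\dots\ge\lambda_d>0$ and $\U=(\mathbf{u}_1,\dots,\mathbf{u}_d)$ has orthonormal columns.
\end{ass}

Collect the top $d$ eigenvalues of $\hat\Sigma$ in a diagonal matrix $\hat\Lambda$, and corresponding orthonormal eigenvectors in $\hU$. For $\kappa\in\{0,1\}$ put
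\begin{equation}\label{eq:hatW}
\hat\sigma^2=\frac{\tr\hat\Sigma-\tr\hat\Lambda}{p-d},\qquad
\hW=\hU(\hat\Lambda+\kappa\hat\sigma^2\I_d)^{-1/2}\hU^{\top}+\hat\sigma^{-1}(\I_p-\hU\hU^{\top}),
\end{equation}
and let $\hat\zeta=\hW(\bar X_2-\bar X_1)$. The estimator printed in \citet{CT} has $\kappa=1$. Since $\hat\Lambda$ already estimates the eigenvalues $\lambda_k+\sigma^2$, that choice counts $\sigma^2$ twice. The choice $\kappa=0$ does not, and corresponds to probabilistic PCA \citep{TB99}. We treat both at once.

Given an index set $\mathcal{A}$, let $\tilde\zeta$ equal $\hat\zeta$ on $\mathcal{A}$ and zero elsewhere. The $\ldapca$ rule chooses class 2 when $\hat D(\mathbf{Z})>0$, where
\begin{equation}\label{eq:rule}
\hat D(z)=\hat\beta^{\top}\Bigl(z-\frac{\bar X_1+\bar X_2}{2}\Bigr)-\ln\frac{n_1}{n_2},\qquad \hat\beta=\hW\tilde\zeta .
\end{equation}
Its error rate conditional on the training set is denoted by $\hat R$. (If $\hat\sigma=0$ or a class is empty, define the estimates arbitrarily.) Unless stated otherwise, $\mathcal{A}$ is
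\begin{equation}\label{eq:threshold}
\tS=\{j:|\hat\zeta_j|>t_n\},\qquad t_n=(n^{-1}\ln p)^{\alpha},
\end{equation}
for a fixed $\alpha\in(0,1/2)$.

\subsection{Related works}
We know of no proof of the theorem of \citet{CT} other than theirs. \citet{BW23} obtain excess risk rates for a different principal component classifier, in a model where the mean difference lies in the span of the factor loadings.

The closest methods come from covariance estimation. \citet{FLW18} separate a deterministic analysis from the probabilistic input, as we do, but their input includes an entrywise bound for the eigenvectors. \citet{FWZ18} derive such a bound from $\|\hat\Sigma-\Sigma\|_{\max}$ by proving an $\ell_\infty$ eigenvector perturbation theorem. A proof along those lines would rest on that theorem, and would still have to pass from $\hU$ to $\hW$. We bound $\hW$ directly.

Our ingredients have classical antecedents. The first display in the proof of Lemma~\ref{lem:lip} is a rank-one case of the Hilbert--Schmidt inequality for Lipschitz functions of normal operators \citep{Kit85}. Spectral norm bounds for $f(A)-f(B)$ when $A$ has finite spectrum appear in \citet{AP11}. Pairing $\ell_1$ bounds with entrywise concentration is standard in sparse LDA \citep{CL11}, and Lemma~\ref{lem:risk} starts from the usual argument for plug-in rules \citep[Theorem~2.2]{DGL96}. What we add is the $\ell_1$ form of the Lipschitz inequality and its application to $\hW$. We prove all of these steps below.

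\section{Theoretical properties}\label{sec:theory}
The remaining assumptions are also those of \citet{CT}, numbered as they are there.

\begin{ass}\label{a:sparse}
There are positive constants $M,\mathcal{C}_0,\mathcal{C}_\zeta$ such that $|\Sz|\le M$, $\min_{j\in\Sz}|\zeta_j|\ge\mathcal{C}_0$ and $\max_i\|\W\mu_i\|\le\mathcal{C}_\zeta$.
\end{ass}
\begin{ass}\label{a:order}
We have $\ln p=o(n)$, and $\lambda_k=\Theta(p)$ for $k\in[d]$.
\end{ass}
\begin{ass}[Bounded coherence]\label{a:coh}
For some constant $\mathcal{C}_{\U}$, we have $\|\U\|_{2\to\infty}\le\mathcal{C}_{\U}\sqrt{d/p}$.
\end{ass}

We begin with estimation. The second bound below corresponds to Theorem~2 of \citet{CT}. It has their rate $\sqrt{n^{-1}\ln p}$ if $\kappa=0$ or $n\le p^4\ln p$.

\begin{Thm}\label{thm:est}
Let Assumptions~\ref{a:spike}--\ref{a:coh} hold. With probability $1-\mathcal{O}(p^{-2})$,
\[
\|\hW-\W\|_1\le C\Bigl(\sqrt{\frac{\ln p}{n}}+\frac{\kappa}{p^{3/2}}\Bigr),\qquad
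\|\hat\zeta-\zeta\|_\infty\le C\Bigl(\sqrt{\frac{\ln p}{n}}+\frac{\kappa}{p^{2}}\Bigr).
\]
\end{Thm}

The main theorem is the following.

\begin{Thm}\label{thm:main}
Let Assumptions~\ref{a:spike}--\ref{a:coh} hold.
\begin{enumerate}
\item[(a)] If $\kappa=0$, or if $\kappa=1$ and $p^2t_n\to\infty$, then $\mathbb{P}(\tS\ne\Sz)=\mathcal{O}(n^{-2}p^{-2})$.
\item[(b)] For both values of $\kappa$, and with no further condition, $\hat R-R_F\to0$ almost surely.
\end{enumerate}
\end{Thm}

The condition $p^2t_n\to\infty$ means $n=o(p^{2/\alpha}\ln p)$. It holds whenever $n\le p^4\ln p$, and so throughout the high-dimensional regime. \citet{CT} state (a), with the bound $\mathcal{O}(p^{-2})$, without this condition. However, for $\kappa=1$ the statement is false whenever the condition fails, as one sees by passing to a subsequence and applying the next result.

\begin{prop}\label{prop:sharp}
Let $\kappa=1$, and suppose that $p^2t_n$ stays bounded, as it does for $n=\lceil p^{3/\alpha}\rceil$. Then there is a model satisfying Assumptions~\ref{a:spike}--\ref{a:coh} in which $\Sz=\{1\}$ but $\mathbb{P}(\tS=[p])\to1$. In particular, the term $\kappa/p^2$ cannot be dropped from Theorem~\ref{thm:est}.
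\end{prop}

\begin{remark}
The discrepancy comes from Lemma~1 of \citet{CT}, which bounds the error in estimating $(\lambda_k+\sigma^2)^{-1/2}$ by $\mathcal{O}(\sqrt{\ln p/(np)})$. This is correct for $\kappa=0$, but omits a term of order $p^{-3/2}$ for $\kappa=1$. Also, their written proof of (b) ends with convergence in probability under $\ln n\,\ln p=o(n)$. Ours gives the conclusion as they state it, namely almost sure convergence under $\ln p=o(n)$.
\end{remark}

\begin{remark}\label{rem:fixed}
The proofs also cover deterministic class sizes with $n_1/n_2=\Theta(1)$: delete the last condition in \eqref{eq:event}. The statements about $\hat R$ then require $n_1/n\to\pi_1$, which the original proof uses too, and the bound in Lemma~\ref{lem:risk} gains the vanishing term $|\ln(n_1\pi_2/(n_2\pi_1))|$.
\end{remark}

\section{Extensions of $\ldapca$}\label{sec:ext}
\subsection{Growing sparsity}
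Algorithm~1 of \citet{CT} keeps a prescribed number $s$ of coordinates. Their abstract announces Bayes optimality when $s\sqrt{n^{-1}\ln p}\to0$, although their proofs treat bounded sparsity. The same lemmas give this version, with no lower bound on the nonzero entries of $\zeta$.

\begin{Thm}\label{thm:grow}
Let Assumptions~\ref{a:spike}, \ref{a:order} and \ref{a:coh} hold, and let $\|\zeta\|\le C$. Let $\mathcal{A}$ index the $s$ largest entries of $\hat\zeta$ in absolute value, where $s\in[p]$ and $s\ge|\Sz|$. If $s\sqrt{n^{-1}\ln p}\to0$, then $\hat R-R_F\to0$ almost surely, for both values of $\kappa$.
\end{Thm}

\subsection{Multi-class classification}
Consider a fixed number $K$ of Gaussian classes with fixed positive probabilities and a common covariance matrix, and pool $\hat\Sigma$ over all of them. Put $D_1=\hat D_1=0$. For $i\ge2$, define $D_i$ and $\hat D_i$ by \eqref{eq:fisher}, \eqref{eq:rule} and \eqref{eq:threshold}, with class $i$ in place of class 2. The rule chooses a class maximizing $\hat D_i(\mathbf{Z})$.

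\begin{corollary}\label{cor:multi}
If Assumptions~\ref{a:spike}--\ref{a:coh} hold for each pair of classes $(1,i)$, then Theorem~\ref{thm:main}(a) holds for each of the $K-1$ supports, and Theorem~\ref{thm:main}(b) holds for the $K$-class rule.
\end{corollary}

\section{Discussion}
The training data enter our argument only through the entrywise accuracy of the sample means and covariance matrix, and through the class proportions. Everything else is deterministic. The argument depends on having a bounded number of spikes, all of order $p$. For weaker spikes the Lipschitz constant no longer cancels the factor $p$ in Lemma~\ref{lem:lip}, and finer perturbation theory may then be needed. The theorem on quadratic discriminant analysis in the supplement of \citet{CT} is a separate result, which we do not address.

\section{Proofs of Stated Results}
We quote two textbook facts \citep[Sections~2.7, 2.8 and 4.5]{Ver18}.
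\begin{itemize}
\item \emph{Weyl's inequality.} The $k$th largest eigenvalues of symmetric matrices $A$ and $A'$ differ by at most $\|A-A'\|$.
\item \emph{Bernstein's inequality.} For $0<t\le1$, an average of $m$ independent variables with bounded sub-exponential norms deviates from its mean by more than $t$ with probability at most $2e^{-cmt^2}$. This applies to indicators, to centered Gaussian variables of bounded variance, and to products of two such Gaussian variables.
\end{itemize}
The four lemmas below use Assumption~\ref{a:sparse} only through its consequence $\|\zeta\|\le C$.

\subsection{Preliminary results}\label{sec:prelim}
Put $P_k=\mathbf{u}_k\mathbf{u}_k^{\top}$ and $\theta_k=\lambda_k+\sigma^2$ for $k\in[d]$, and put $P_0=\I_p-\sum_{k=1}^dP_k$ and $\theta_0=\sigma^2$. Then $\Sigma=\sum_{k=0}^d\theta_kP_k$ and $\W=\sum_{k=0}^d\theta_k^{-1/2}P_k$. Assumption~\ref{a:coh} gives $\|P_k\|_{\max}\le C/p$ for $k\in[d]$. Hence
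\begin{equation}\label{eq:basic}
\sum_{k=0}^d\|P_k\|_1\le C,\qquad \|\W\|_1\le C,\qquad \|\Sigma\|_{\max}\le C,\qquad \|\Delta\|_\infty\le C,
\end{equation}
where the last bound follows from $|\Delta_j|=|(\Sigma^{1/2}\zeta)_j|\le\sqrt{\Sigma_{jj}}\,\|\zeta\|$.

\begin{lem}\label{lem:lip}
If $f$ is $L$-Lipschitz on a set containing the eigenvalues of $\Sigma$ and $\hat\Sigma$, then
\[
\|f(\hat\Sigma)-f(\Sigma)\|_1\le Lp\,\|\hat\Sigma-\Sigma\|_{\max}\sum_{k=0}^d\|P_k\|_1 .
\]
\end{lem}
\begin{proof}
Let $\hat{\mathbf{u}}_1,\dots,\hat{\mathbf{u}}_p$ be an orthonormal eigenbasis of $\hat\Sigma$, with eigenvalues $\hat\lambda_l$. If $\Sigma v=\theta_kv$, then
\[
\|(f(\hat\Sigma)-f(\Sigma))v\|^2
=\sum_l\bigl(f(\hat\lambda_l)-f(\theta_k)\bigr)^2(\hat{\mathbf{u}}_l^{\top}v)^2
\le L^2\sum_l(\hat\lambda_l-\theta_k)^2(\hat{\mathbf{u}}_l^{\top}v)^2
=L^2\|(\hat\Sigma-\Sigma)v\|^2 .
\]
Since $\|y\|_1\le\sqrt p\,\|y\|\le p\|y\|_\infty$ for all $y\in\mathbb{R}^p$, it follows that
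\[
\|(f(\hat\Sigma)-f(\Sigma))v\|_1\le Lp\,\|(\hat\Sigma-\Sigma)v\|_\infty\le Lp\,\|\hat\Sigma-\Sigma\|_{\max}\|v\|_1 .
\]
For arbitrary $x$, apply this to $v=P_kx$ and sum over $k=0,\dots,d$.
\end{proof}

Write $\xi_i=\bar X_i-\mu_i$, and let $\Ev(\delta)$ be the event that
\begin{equation}\label{eq:event}
\|\hat\Sigma-\Sigma\|_{\max}\le\delta,\qquad \max_i\|\xi_i\|_\infty\le\delta,\qquad \max_i|n_i/n-\pi_i|\le\delta .
\end{equation}
From now on $p$ exceeds a sufficiently large constant and $\delta>0$ is below a sufficiently small one. No constant depends on $\delta$.

\begin{lem}\label{lem:conc}
The event $\Ev(\delta)$ fails with probability at most $Cp^2e^{-cn\delta^2}$.
\end{lem}
\begin{proof}
Bernstein's inequality for the label indicators handles the last condition in \eqref{eq:event}. Condition on labels satisfying it, so that $n_i\ge\pi_in/2$. We have
\[
\hat\Sigma-\Sigma=\frac1n\sum_{i,j}\bigl[(X_{ij}-\mu_i)(X_{ij}-\mu_i)^{\top}-\Sigma\bigr]-\sum_i\frac{n_i}{n}\xi_i\xi_i^{\top}.
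\]
The coordinates of $X_{ij}-\mu_i$ have bounded variance by \eqref{eq:basic}. Apply Bernstein's inequality with $t=\delta/2$ to the $p^2$ entries of the first term and the $2p$ entries of $\xi_1,\xi_2$. A union bound finishes the proof, because $\delta/2+\delta^2/4\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}
Assumption~\ref{a:sparse} gives $\|\zeta\|_1\le C$. The theorem therefore follows from Lemma~\ref{lem:conc} and the next lemma, on taking $\delta$ to be a large constant multiple of $\sqrt{n^{-1}\ln p}$.

\begin{lem}\label{lem:white}
On $\Ev(\delta)$ we have $\|\hW\|_1\le C$ and
\[
\|\hW-\W\|_1\le C(\delta+\kappa p^{-3/2}),\qquad
\|\hat\zeta-\zeta\|_\infty\le C(\delta+\kappa p^{-2}\|\zeta\|_1).
\]
\end{lem}
\begin{proof}
By Weyl's inequality and \eqref{eq:norms}, corresponding eigenvalues of $\hat\Sigma$ and $\Sigma$ differ by at most $p\delta$. The traces also differ by at most $p\delta$, as each is a sum of $p$ entries. Since $(p-d)\sigma^2=\tr\Sigma-\sum_{k=1}^d\theta_k$,
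\begin{equation}\label{eq:sigma}
|\hat\sigma^2-\sigma^2|\le\frac{(d+1)p\delta}{p-d}\le C\delta,\qquad\text{and so}\qquad |\hat\sigma^{-1}-\sigma^{-1}|\le C\delta .
\end{equation}
Fix a constant $a>0$ with $\lambda_d\ge3ap$. Once $\delta\le a/2$ and $\sigma^2\le ap/2$, both $\Sigma$ and $\hat\Sigma$ have their top $d$ eigenvalues in $[2ap,\infty)$ and all others in $[0,ap]$. Hence $\hW=f(\hat\Sigma)$, where
\[
f(x)=\begin{cases}\hat\sigma^{-1},&0\le x\le ap,\\ (x+\kappa\hat\sigma^2)^{-1/2},&x\ge2ap.\end{cases}
\]
This function is constant on the first interval and has $|f'|\le Cp^{-3/2}$ on the second. It is bounded by $C$, and the two intervals are $ap$ apart. So $f$ is $(C/p)$-Lipschitz on their union. Lemma~\ref{lem:lip} is deterministic and applies although $f$ depends on the data. With \eqref{eq:basic} it gives
\[
\|\hW-f(\Sigma)\|_1\le C\delta .
\]
The matrix $f(\Sigma)$ is explicit:
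\[
f(\Sigma)=\W+(\hat\sigma^{-1}-\sigma^{-1})P_0+B,\qquad
B=\sum_{k=1}^db_kP_k,\qquad b_k=(\theta_k+\kappa\hat\sigma^2)^{-1/2}-\theta_k^{-1/2}.
\]
Thus $\|\hW-\W-B\|_1\le C\delta$ by \eqref{eq:sigma}. As $|b_k|\le C\kappa p^{-3/2}$, the bounds on $\|\hW-\W\|_1$ and $\|\hW\|_1$ follow from \eqref{eq:basic}. Next, by \eqref{eq:norms} and \eqref{eq:basic},
\begin{equation}\label{eq:expansion}
\|\hat\zeta-\zeta-B\Delta\|_\infty=\|\hW(\xi_2-\xi_1)+(\hW-\W-B)\Delta\|_\infty\le C\delta .
\end{equation}
Finally, the entries of $B\Delta=\sum_{k=1}^db_k\theta_k^{1/2}P_k\zeta$ are at most $C\kappa p^{-2}\|\zeta\|_1$ in absolute value, because $|b_k|\theta_k^{1/2}\le C\kappa/p$ and $\|P_k\|_{\max}\le C/p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}
We first reduce the excess error to the $\ell_1$ error of $\tilde\zeta$.

\begin{lem}\label{lem:risk}
On $\Ev(\delta)$, for any index set $\mathcal{A}$ determined by the training data,
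\[
0\le\hat R-R_F\le\mathbb{E}_{\mathbf{Z}}|\hat D(\mathbf{Z})-D(\mathbf{Z})|
\le C\|\tilde\zeta-\zeta\|_1+C(\delta+p^{-3/2})(1+\|\zeta\|_1),
\]
where $\mathbb{E}_{\mathbf{Z}}$ averages over the test point only.
\end{lem}
\begin{proof}
Disagreeing with Fisher's rule at $z$ raises the conditional error by the gap between the two posterior probabilities, which is $|\tanh(D(z)/2)|\le|D(z)|$. At a point of disagreement, $|D(z)|\le|\hat D(z)-D(z)|$. This proves the first two inequalities. For the third, write
\[
\hat D(z)-D(z)=(\hat\beta-\beta)^{\top}(z-\bar\mu)-\tfrac12\hat\beta^{\top}(\xi_1+\xi_2)-\ln\frac{n_1\pi_2}{n_2\pi_1}.
\]
By \eqref{eq:basic}, $\mathbb{E}|\mathbf{Z}_j-\bar\mu_j|\le\sqrt{\Sigma_{jj}}+|\Delta_j|/2\le C$ for every $j$. Hence
\[
\mathbb{E}_{\mathbf{Z}}|\hat D(\mathbf{Z})-D(\mathbf{Z})|\le C\|\hat\beta-\beta\|_1+\delta\|\hat\beta\|_1+C\delta .
\]
Now substitute $\hat\beta=\hW\tilde\zeta$ and $\hat\beta-\beta=\hW(\tilde\zeta-\zeta)+(\hW-\W)\zeta$, and apply Lemma~\ref{lem:white}.
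\end{proof}

Let $\delta_n=C_1\sqrt{n^{-1}\ln(np)}$. If the constant $C_1$ is large enough, Lemma~\ref{lem:conc} shows that $\Ev(\delta_n)$ fails with probability $\mathcal{O}(n^{-2}p^{-2})$. This is summable over all pairs $(n,p)$, so by the Borel--Cantelli lemma, almost surely $\Ev(\delta_n)$ holds eventually. Moreover $t_n\to0$ and $\delta_n=o(t_n)$. Indeed, $\alpha<1/2$ gives both $\sqrt{n^{-1}\ln p}=o(t_n)$ and $\sqrt{n^{-1}\ln n}=o(n^{-\alpha})=o(t_n)$.

On $\Ev(\delta_n)$, for large $n$ and $p$, Lemma~\ref{lem:white} therefore yields
\[
r:=\|\hat\zeta-\zeta\|_\infty\le t_n/2+C_2\kappa p^{-2}
\]
for a constant $C_2$. There are two cases.
\begin{itemize}
\item Suppose $C_2\kappa p^{-2}\le t_n/2$, so that $r\le t_n$. Then $|\hat\zeta_j|\le t_n$ off $\Sz$, while $|\hat\zeta_j|\ge\mathcal{C}_0-t_n>t_n$ on $\Sz$. Hence $\tS=\Sz$ and $\|\tilde\zeta-\zeta\|_1\le Mt_n$.
\item Otherwise $t_n$ and $r$ are both at most $2C_2p^{-2}$. Thresholding moves each coordinate by at most $t_n$, so $\|\tilde\zeta-\zeta\|_1\le p(r+t_n)\le4C_2/p$.
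\end{itemize}
Under the hypothesis of (a), the first case applies for all large $n$ and $p$, which proves (a). In both cases the bound on $\|\tilde\zeta-\zeta\|_1$ tends to zero, so Lemma~\ref{lem:risk} proves (b). \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
Take $d=1$, $\sigma=1$, $\lambda_1=p$ and $\mathbf{u}_1=p^{-1/2}\mathbf{1}$, where $\mathbf{1}$ is the all-ones vector. Let $\gamma=4\sup p^2t_n$, and take $\mu_1=0$ and $\mu_2=\Sigma^{1/2}\zeta$ with $\zeta=(\gamma,0,\dots,0)^{\top}$. All four assumptions hold. On $\Ev(\delta_n)$ we have $\hat\sigma\to1$ by \eqref{eq:sigma}, so
\[
B\Delta=\Bigl[\Bigl(1+\frac{\hat\sigma^2}{p+1}\Bigr)^{-1/2}-1\Bigr]\frac{\gamma}{p}\,\mathbf{1}
=-\Bigl(\frac12+o(1)\Bigr)\frac{\gamma}{p^2}\,\mathbf{1}.
\]
Since $\gamma/p^2\ge4t_n$ and $\delta_n=o(t_n)$, \eqref{eq:expansion} gives $\min_{j\ge2}|\hat\zeta_j|\ge(2-o(1))t_n$ and $\hat\zeta_1\to\gamma$. Thus $\tS=[p]$ on $\Ev(\delta_n)$ for large $n$ and $p$. On the same event $\|\hat\zeta-\zeta\|_\infty>t_n$, and $t_n/\sqrt{n^{-1}\ln p}\to\infty$. \qed

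\subsection{Proofs for Section~\ref{sec:ext}}
\begin{proof}[Proof of Theorem~\ref{thm:grow}]
Again let $r=\|\hat\zeta-\zeta\|_\infty$. If some $j\in\Sz$ is discarded, then some $l\notin\Sz$ is kept, and so $|\zeta_j|\le|\hat\zeta_j|+r\le|\hat\zeta_l|+r\le2r$. Each kept coordinate has error at most $r$. Hence $\|\tilde\zeta-\zeta\|_1\le3sr$. Since $\|\zeta\|_1\le C\sqrt s$ and $s\le p$, Lemmas~\ref{lem:white} and~\ref{lem:risk} give
\[
0\le\hat R-R_F\le C(s\delta_n+p^{-1/2})\qquad\text{on }\Ev(\delta_n).
\]
If $n\le p^4$, then $s\delta_n\le Cs\sqrt{n^{-1}\ln p}$. Otherwise $s\le p<n^{1/4}$, and $s\delta_n\le Cn^{-1/4}\sqrt{\ln n}$. Both bounds tend to zero, and almost surely $\Ev(\delta_n)$ holds eventually.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
Let $i$ range over $[K]$ in \eqref{eq:event}; Lemma~\ref{lem:conc} changes only in its constants. All differences of class means are bounded in $\ell_\infty$ by \eqref{eq:basic}. The proof of Theorem~\ref{thm:main}, applied to each pair $(1,i)$, therefore gives the statement on supports and shows that $\mathbb{E}_{\mathbf{Z}}|\hat D_i(\mathbf{Z})-D_i(\mathbf{Z})|\to0$ almost surely. At a point where the Bayes rule chooses $i$ and the estimated rule chooses $l$, we have $D_i\ge D_l$ and $\hat D_l\ge\hat D_i$. The conditional error there rises by at most
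\[
1-e^{D_l-D_i}\le D_i-D_l\le\sum_{m=1}^K|\hat D_m-D_m| .
\]
Averaging over $\mathbf{Z}$ completes the proof.
\end{proof}

\end{document}
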